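# What Truncation Costs Randomized Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based least-squares value iteration draws a Q function from an approximate posterior and truncates it to the range of possible returns. Truncation is harmless for optimistic algorithms, and it is often treated as harmless for randomized ones. We determine its exact cost in linear Markov decision processes. Suppose the agent takes the maximum of $M$ samples and truncates it to $[-b,c]$ times the number of remaining steps. The fraction of the optimal return that it can guarantee in polynomially many episodes is exactly $(1-2^{-M})c-2^{-M}b$, projected onto $[0,1]$. For the LSVI-ASE algorithm of Ishfaq et al. (2024b) this fraction is one half, even with exact sampling and any feel-good weight. For one sample and $b=0$ we also find three regimes. The factor in front of $\sqrt K$ in the regret after $K$ episodes is polynomial for $c\ge2$, exponential for $1<c<2$, and at least doubly exponential in the horizon at the standard choice $c=1$. The results cover exact draws and both overdamped and underdamped Langevin samplers.

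## 1 Introduction

Randomized value functions let a reinforcement learning agent explore without computing confidence bonuses (Osband et al., 2016; Russo, 2019). The agent sweeps backward through the stages, draws a Q function near the least-squares fit at each one, and then acts greedily. Ishfaq et al. (2024a) produce the draws by Langevin Monte Carlo (LMC). Their later algorithm LSVI-ASE (Ishfaq et al., 2024b) allows other samplers, including underdamped LMC (ULMC), and adds the feel-good term of Zhang (2022) and Dann et al. (2021) at the first stage.

Both algorithms truncate the sampled Q function at stage $h$ to $[0,H-h+1]$. This step comes from LSVI-UCB (Jin et al., 2020), where it keeps the regression targets bounded and preserves optimism. The analysis of LSVI-ASE views truncation as a transport map and concludes that its effect can be ignored. A random estimate, however, is too high in some states and too low in others. Truncation can remove the high errors and keep the low ones. We therefore ask:

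> How much of the optimal return can a truncated sampling algorithm guarantee?

The answer is determined by a state about which the agent knows almost nothing. There the noise is much wider than the truncation interval. The maximum of $M$ samples lands on the upper end with probability $1-2^{-M}$ and on the lower end otherwise. An action that leads to many such states receives the average of these outcomes, with almost no randomness left to prompt exploration. We show that this average is both an obstruction and a guarantee. In particular, the loss does not compound over the horizon.

### 1.1 Key Contributions

- **The exact fraction.** With $M$ samples and the interval $[-b,c]\cdot(H-h+1)$, the guaranteed fraction is
$$\alpha=\min\{1,\max\{0,\alpha_0\}\},\qquad \alpha_0=(1-2^{-M})c-2^{-M}b.\tag{1}$$
The agent earns this fraction up to a polynomial multiple of $\sqrt K$ (Theorem 4.1). It can be held to this fraction for $e^{\Omega(d)}$ episodes in dimension $d$, for any polynomially bounded noise scale and regularization (Theorem 4.3).

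- **The standard interval is an extreme case.** With one sample and $b=0$, any room above the largest possible return gives $\sqrt K$ regret with a singly exponential factor (Theorem 4.6). With no room, the regret can be $K^{1-o(1)}$ at a value of $K$ that is doubly exponential in the horizon (Theorem 4.7).

- **Consequences for LSVI-ASE.** The regret bound stated for LSVI-ASE in linear MDPs does not hold for the algorithm as written (Remark 4.5). Two samples and a doubled upper end recover the stated rate, up to logarithmic factors that include $\log|\mathcal A|$, with no feel-good term (Remark 4.2).

### 1.2 Additional Related Work

Several earlier analyses work around truncation. Zanette et al. (2020) replace it with optimistic default values in poorly explored directions. Agrawal et al. (2021) and Xiong et al. (2022) design special clipping rules for tabular problems. Cassel et al. (2024) observe that the usual truncation biases perturbed reward estimates, and they combine a polynomially wider interval with explicit bonuses and an ensemble.

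Another approach takes the maximum of enough samples to be optimistic with high probability (Agrawal and Jia, 2017; Ishfaq et al., 2021; the multi-sample variant in Ishfaq et al., 2024a). This is the limit $2^{-M}\to0$ of (1). To our knowledge, neither the exact effect of the interval nor a regret lower bound caused by truncation was known.

Hamidi and Bayati (2020) show that linear Thompson sampling with too little noise can fail for exponentially long. We adapt their idea for the weak-noise case of Theorem 4.3. Our main lower bounds concern the opposite case, in which the noise is inflated as theory recommends. Kitamura et al. (2026) use optimism in expectation in linear bandits, and our upper bound needs a version that survives truncated Bellman backups. Bonus-based methods attain the minimax rate in linear MDPs (He et al., 2023; Agarwal et al., 2023), and we do not improve on that rate.

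## 2 Preliminary

We consider an episodic Markov decision process (MDP) $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with finitely many actions and deterministic rewards in $[0,1]$. We write $V_h^\pi$ for the value of a policy $\pi$ at stage $h$, $\pi^*$ for an optimal policy, and $V_h^*$ for its value. We also write $\mathbb P_hV(x,a)=\mathbb E_{x'\sim\mathbb P_h(\cdot\mid x,a)}V(x')$.

**Definition 2.1 (Linear MDP; Jin et al., 2020).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, vectors $\theta_h$ and vector measures $\mu_h$ such that $r_h=\phi^\top\theta_h$ and $\mathbb P_h=\phi^\top\mu_h$. They satisfy $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$.

An adversary chooses the initial state $x_1^k$ of episode $k$, possibly using the earlier episodes. The agent then plays a policy $\pi^k$, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$

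### 2.1 Notations

Let $\bar h=H-h+1$, $z_\pm=\max\{\pm z,0\}$, $\|v\|_A^2=v^\top Av$ and $\phi_h^k=\phi(x_h^k,a_h^k)$. The $\sigma$-field $\mathcal F_k$ contains the first $k-1$ episodes and $x_1^k$. We write $G$ for the maximum of $M$ independent standard normals, and $q=2^{-M}=\Pr(G<0)$. The notation $\widetilde O$ hides logarithmic factors.

## 3 Algorithm Design

### 3.1 Truncated Value Iteration

Fix $b\ge0$ and $c\ge1$, and let $\mathsf T_h$ be the projection of $\mathbb R$ onto $[-b\bar h,c\bar h]$.

**Algorithm 1.** The inputs are $b$, $c$, a number of samples $M$, a noise scale $\sigma>0$ and a ridge parameter $\lambda>0$. In episode $k$, set $V_{H+1}^k=0$ and do the following for $h=H,\dots,1$.

1. Define
$$\Lambda_h^k=\lambda I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad \widehat w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big[r_h(x_h^\tau,a_h^\tau)+V_{h+1}^k(x_{h+1}^\tau)\big].$$
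2. Draw $w_h^{k,1},\dots,w_h^{k,M}$ independently with a sampler from Section 3.2.
3. Set $Q_h^k(x,a)=\mathsf T_h\big(\max_m\phi(x,a)^\top w_h^{k,m}\big)$ and $V_h^k(x)=\max_aQ_h^k(x,a)$.

Then play greedily with respect to $Q^k$, breaking ties in a fixed order.

LSVI-ASE with a centered isotropic Gaussian prior is the case $M=1$, $b=0$, $c=1$, except that its draw at stage 1 carries a feel-good factor. Our lower bounds allow an arbitrary draw at stage 1, so they cover every feel-good weight. Our upper bounds use no feel-good term.

### 3.2 Approximate Samplers

**Definition 3.1.** A sampler is *admissible* if, given $(\Lambda,\widehat w)$, its output has law $\mathcal N((I-R)\widehat w,\Sigma)$, where $R$ and $\Sigma$ are matrix functions of $\Lambda$ with
$$\|R\|\le1/K,\qquad \sigma^2\Lambda^{-1}\preceq\Sigma\preceq4\sigma^2\Lambda^{-1}.$$

An exact posterior draw is admissible. An admissible sampler need not be close to it in total variation.

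The ridge loss $\mathcal L$ has gradient $\Lambda(w-\widehat w)$. Let $\kappa$ be the condition number of $\Lambda$, and let $s=1/\|\Lambda\|$. Starting from $w_{-1}=w_0=0$, consider
$$w_{j+1}=w_j+(1-\rho)(w_j-w_{j-1})-s\nabla\mathcal L(w_j)+2\sigma\sqrt{\rho s}\,Z_j,\qquad Z_j\sim\mathcal N(0,I).\tag{2}$$
For $\rho=1$ this is LMC. For $\rho<1$ it is the ULMC update implemented by Ishfaq et al. (2024b), without the adaptive bias term.

**Proposition 3.2.** The iterate $w_J$ is admissible if $\rho=1$ and $J\ge C\kappa\log(2\kappa K)$, or if $\rho=\kappa^{-1/2}$ and $J\ge C\sqrt\kappa\log(2\kappa K)$. Here $C$ is a universal constant.

## 4 Theoretical Analysis

Throughout this section, Algorithm 1 uses admissible samplers and $\alpha,\alpha_0$ are as in (1). Table 1 summarizes the results, and the proofs are in the appendices.

| Samples | Interval | Guaranteed fraction | Factor in front of $\sqrt K$ in the regret |
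|---|---|---|---|
| $1$ | $[-c\bar h,c\bar h]$ | $0$ | at least exponential |
| $1$ | $[0,\bar h]$ (LSVI-ASE) | $1/2$ | at least doubly exponential |
| $1$ | $[0,c\bar h]$, $1<c<2$ | $c/2$ | exponential |
| $1$ | $[0,2\bar h]$ | $1$ | $\widetilde O(dH^{5/2})$ |
| $M$ | $[0,\bar h]$ | $1-2^{-M}$ | at least exponential |
| $2$ | $[0,\frac43\bar h]$ | $1$ | $\widetilde O(dH^{5/2})$ |
| $2$ | $[0,2\bar h]$ | $1$ | $\widetilde O(dH^{2})$ |

*Table 1. The parameters $c$ and $M$ are constants, and $\widetilde O$ also hides $\log|\mathcal A|$. The doubly exponential bound is for inflated noise.*

### 4.1 The Guaranteed Fraction

Define
$$B=(b+c)H,\qquad \iota=\log\big(2dKMB(1+\sigma)\big),\qquad \Gamma=\log(2M)+\min\{d,\log|\mathcal A|\}.$$

**Theorem 4.1.** There is a universal constant $C$ such that the following holds. If $\lambda=1$ and $\sigma\ge CBM\sqrt{dH}\,\iota$, then in every linear MDP and against every adversary,
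$$\mathbb E\sum_{k=1}^K\Big(\alpha V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\Big)_+\le C\sigma H\sqrt{dK\Gamma\iota}.\tag{3}$$
If $M\ge2$ and $\alpha_0>1$, then (3) holds under the weaker condition $\sigma\ge C'H\sqrt{d\iota}$, where $C'$ depends only on $b,c,M$.

**Remark 4.2.** For constant $b,c,M$ and the smallest permitted $\sigma$, the bound is $\widetilde O(dH^{5/2}\sqrt{K\Gamma})$. For $M=2$, $b=0$ and $c=2$, the second statement gives regret $\widetilde O(dH^{3/2}\sqrt{T\Gamma})$, where $T=HK$. By Proposition 3.2, ULMC attains this with $\widetilde O(T\sqrt\kappa)$ gradient evaluations, where $\kappa\le K$ bounds the condition numbers.

### 4.2 A Matching Lower Bound

**Theorem 4.3.** Suppose $\alpha<1$, and let $\varepsilon\in(0,1)$. There are $a,C>0$, depending only on $b,c,M,\varepsilon$, with the following property. Let $d\ge C$, $H\ge3$, $\sigma,\lambda>0$ and
$$Cd(1+\lambda+\sigma^2)\le K\le e^{ad}.$$
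Then there are a linear MDP with two actions and an adversary such that $\sum_kV_1^*(x_1^k)\ge aK$ and
$$\mathbb E\sum_{k=1}^KV_1^{\pi^k}(x_1^k)\le(\alpha+\varepsilon)\,\mathbb E\sum_{k=1}^KV_1^*(x_1^k).$$
This holds however the weights at stage 1 are drawn. If $\sigma^2\ge C(1+\lambda)$, the MDP has one-hot features and a fixed initial state, and it does not depend on $\sigma$, $\lambda$ or $K$.

Taking $H=3$ and $K=\lfloor e^{ad}\rfloor$, and comparing with Theorem 4.1, answers our question.

**Corollary 4.4.** Fix $b,c,M$. Then $\alpha$ is the largest $\alpha'\in[0,1]$ for which some choice of $\sigma,\lambda\le\mathrm{poly}(d,H,\log K)$ ensures
$$\mathbb E\sum_{k=1}^K\big[\alpha'V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big]\le\mathrm{poly}(d,H)\,K^{1-\Omega(1)}$$
in all linear MDPs and against all adversaries.

**Remark 4.5.** Ishfaq et al. (2024b, Section 4.3) state expected regret $\widetilde O(dH^{3/2}\sqrt T)$ for LSVI-ASE when every stagewise draw is exact. Theorem 4.3 contradicts this statement. Their argument assumes that truncation leaves the target law unchanged, which fails for a Gaussian prior. It also identifies the law of the backward sweep with the joint feel-good posterior, in which the feel-good factor reweights every stage. The theorem of Dann et al. (2021) about the joint posterior is unaffected.

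### 4.3 The Time Needed to Reach the Full Return

We now take $M=1$ and $b=0$. Theorems 4.1 and 4.3 show that a polynomial regret bound holds exactly when $c\ge2$. For $1<c<2$, the exponential loss in Theorem 4.3 is of the right kind.

**Theorem 4.6.** Let $M=1$, $b=0$ and $1<c<2$. With $\lambda$ and $\sigma$ as in the first statement of Theorem 4.1,
$$\mathbb E\,\mathrm{Regret}(K)\le C\Big(\frac{5\sigma\sqrt d}{c-1}\Big)^{dH}\sigma H\sqrt{dK\Gamma\iota}.$$

At $c=1$, no bound of this kind survives.

**Theorem 4.7.** Let $M=1$, $b=0$ and $c=1$. There are universal constants $a,C>0$ with the following property. For every $H\ge C$ there are a linear MDP with two actions and $d\le5H^3$, and an integer $K$ with $3^H\le\log K\le5^H$, such that whenever $C(1+\lambda)\le\sigma^2\le e^{aH^2}$, some deterministic sequence of initial states gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac14K^{1-7/H^2}.$$
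This holds however the weights at stage 1 are drawn.

**Remark 4.8.** For large $H$, the upper limit on $\sigma^2$ exceeds any fixed polynomial in $d,H,\log K$. So for such tunings with inflated noise, even a bound of the form $(dH\log K)^{\mathrm{poly}(d,H)}K^{0.99}$ is false.

The cause is that opposite errors cannot cancel when the true value equals the upper end of the interval. A stage with many pairs of oppositely perturbed states passes a nearly optimal value backward only when most of its noise is nearly zero. One such trap allows the preceding stage to be trained for a long time without any exploration, and this supports a much finer trap one stage earlier.

## 5 Conclusion

The truncation interval and the number of samples determine, through (1), what randomized value iteration can guarantee in linear MDPs. With one sample, the full return requires the midpoint of the interval to be at least the largest possible return. The standard interval misses this condition by a factor of two.

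Some questions remain. For $1<c<2$ we place the factor in the regret between $e^{\Omega(d)}$ and $e^{\widetilde O(dH)}$, and for $c=1$ we have no matching upper bound. Our lower bounds use one noise scale for all stages and episodes, up to the factor allowed in Definition 3.1. We make no claim about deep variants of these algorithms.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- A. Agarwal, Y. Jin, T. Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- P. Agrawal, J. Chen, N. Jiang (2021). Improved worst-case regret bounds for randomized least-squares value iteration. AAAI.
- S. Agrawal, N. Goyal (2013). Thompson sampling for contextual bandits with linear payoffs. ICML.
- S. Agrawal, R. Jia (2017). Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS.
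- A. Cassel, H. Luo, A. Rosenberg, D. Sotnikov (2024). Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML.
- J. Craig (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. MILCOM.
- C. Dann, M. Mohri, T. Zhang, J. Zimmert (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS.
- C. Dwork, A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- N. Hamidi, M. Bayati (2020). On worst-case regret of linear Thompson sampling. arXiv:2006.06790.
- J. He, H. Zhao, D. Zhou, Q. Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
- H. Ishfaq, Q. Cui, V. Nguyen, A. Ayoub, Z. Yang, Z. Wang, D. Precup, L. Yang (2021). Randomized exploration for reinforcement learning with general value function approximation. ICML.
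- H. Ishfaq, Q. Lan, P. Xu, A. R. Mahmood, D. Precup, A. Anandkumar, K. Azizzadenesheli (2024a). Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR.
- H. Ishfaq, Y. Tan, Y. Yang, Q. Lan, J. Lu, A. R. Mahmood, D. Precup, P. Xu (2024b). More efficient randomized exploration for reinforcement learning via approximate sampling. RLC. arXiv:2406.12241.
- C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- M. Kearns, Y. Mansour, A. Ng (1999). Approximate planning in large POMDPs via reusable trajectories. NeurIPS.
- T. Kitamura, S. Liu, C. Szepesvári (2026). Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616.
- I. Osband, B. Van Roy, Z. Wen (2016). Generalization and exploration via randomized value functions. ICML.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206.
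- B. Polyak (1964). Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys.
- D. Russo (2019). Worst-case regret bounds for exploration via randomized value functions. NeurIPS.
- Z. Xiong, R. Shen, Q. Cui, M. Fazel, S. Du (2022). Near-optimal randomized exploration for tabular Markov decision processes. NeurIPS.
- P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli, A. Anandkumar (2022). Langevin Monte Carlo for contextual bandits. ICML.
- A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta, A. Lazaric (2020). Frequentist regret bounds for randomized least-squares value iteration. AISTATS.
- T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.

## A Regret Analysis

In this appendix $\lambda=1$, and $C$ denotes universal constants. The conditions on $\sigma$ let us assume $\sigma\ge1$ and $\iota\ge1$. Fix an episode $k$, condition on $\mathcal F_k$, and drop the index $k$. Define
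$$\bar w_h=\theta_h+\int V_{h+1}\,d\mu_h,\qquad u_h^m=w_h^m-\bar w_h,\qquad \zeta_h=(I-R_h)\widehat w_h-\bar w_h.$$
Then
$$Q_h=\mathsf T_h\Big(r_h+\mathbb P_hV_{h+1}+\max_m\phi^\top u_h^m\Big),\qquad V_h=\max_aQ_h.\tag{4}$$

For any $u\in\mathbb R^{dMH}$, recursion (4) defines values $V_h[u]$ and a greedy policy $\pi[u]$. The vector $\zeta_h$ is a function of $u_{h+1},\dots,u_H$. Since $c\ge1$, the term $r_h+\mathbb P_hV_{h+1}$ always lies in $[-b\bar h,c\bar h]$.

Let $P$ be the law of $u$ under the algorithm. Thus $u_h^m=\zeta_h+\xi_h^m$, with independent $\xi_h^m\sim\mathcal N(0,\Sigma_h)$. Let $P_0$ be the law of $\xi$, and write $\mathbb E_0$ for expectation over $u\sim P_0$. Finally, set
$$F(u)=V_1[u](x_1),\qquad W(u)=\mathbb E_{\pi[u]}\Big(\sum_h\|\phi_h\|_{\Lambda_h^{-1}}^2\Big)^{1/2}\le\sqrt H,$$
where $\phi_h$ is the feature at stage $h$ of a trajectory from $x_1$.

### A.1 Proof of Main Results

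Let $\beta$ and $\delta$ be as in Lemma A.1. Call episode $k$ *good* if $\|\zeta_h\|_{\Lambda_h}\le\beta$ for all $h$. Let $\delta_k$ be the conditional probability that it is not good, so that $\mathbb E\delta_k\le\delta$.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_k\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2d\log(1+K)$ for each $h$. Together with Cauchy–Schwarz, it yields
$$\sum_{k,h}\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}^2\le2dH\iota,\qquad \sum_k\mathbb E\,W_k\le\sqrt{2dHK\iota}.\tag{5}$$

**Proof of Theorem 4.1.** The claim is trivial if $\alpha=0$, so assume $\alpha_0>0$. We use
$$(\alpha V_1^*-V_1^\pi)_+\le(\alpha V_1^*-F)_++(F-V_1^\pi)_+.$$

*Underestimation.* Lemmas A.4 and A.5 give
$$\mathbb E_0(\alpha V_1^*-F)_+\le\mathbb E_0(\mathbb E_0F-F)_+\le2\sigma\,\mathbb E_0W.\tag{6}$$
Apply Lemma A.2 first to $(\alpha V_1^*-F)_+\le B$ and then to $W\le\sqrt H$. This gives
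$$\mathbb E_P(\alpha V_1^*-F)_+\le C\sigma\,\mathbb E_PW+C(B+\sigma\sqrt H)(\delta+\delta_k).$$
By (5) and $\delta=e^{-2\iota}$, the expected sum over episodes is at most $C\sigma\sqrt{dHK\iota}$.

*Overestimation.* For $y$ in the truncation interval, $\mathsf T_h(y+z)\le y+|z|$. Unrolling (4) along $\pi$ therefore gives $F-V_1^\pi\le\mathbb E_\pi\sum_h\max_m|\phi_h^\top u_h^m|$. In a good episode,
$$(F-V_1^\pi)_+\le\beta\sqrt H\,W+\mathbb E_\pi\sum_h\max_m|\phi_h^\top\xi_h^m|.$$
In any episode the left side is at most $B$. By Cauchy–Schwarz, Lemma A.6 and (5),
$$\mathbb E\sum_{k,h}\max_m|(\phi_h^k)^\top\xi_h^{k,m}|\le\sqrt{4HK\Gamma}\cdot2\sigma\sqrt{2dH\iota}.$$
Since $\beta\le\sigma$, we obtain
$$\mathbb E\sum_k(F_k-V_1^{\pi^k})_+\le C\sigma H\sqrt{dK\Gamma\iota}.\tag{7}$$
This proves (3).

*The case $M\ge2$ and $\alpha_0>1$.* Here $\vartheta=(1+b)/(b+c)<1-q$. Take $\varepsilon_0\le1$ from Lemma A.3, and suppose $\sigma\ge\beta/\varepsilon_0$. Set $\underline V_{H+1}=0$ and
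$$\underline V_h(x)=\mathsf T_h\Big(r_h+\mathbb P_h\underline V_{h+1}+\max_m\phi^\top\xi_h^m-\varepsilon_0\|\phi\|_{\Sigma_h}\Big)\big(x,\pi_h^*(x)\big).$$
In a good episode $|\phi^\top\zeta_h|\le\varepsilon_0\|\phi\|_{\Sigma_h}$, so $V_h\ge\underline V_h$ by backward induction.

The induction in Lemma A.4, now using the second part of Lemma A.3, gives $\mathbb E[\underline V_1(x_1)\mid\mathcal F_k]\ge V_1^*(x_1)$. Hence $\mathbb E[V_1^*-F]\le B\delta$. Adding (7), which needed only $\beta\le\sigma$, bounds the expected regret. That is the left side of (3), because $\alpha=1$. ∎

**Proof of Theorem 4.6.** Let $\mathcal E$ be the event that $\|u_h\|\le c-1$ for all $h$. We have $\Sigma_h\preceq4\sigma^2I$, and $\Pr(|Z|\le x)\ge0.48x$ for a standard normal $Z$ and $x\le1$. Requiring every whitened coordinate to be at most $(c-1)/(2\sigma\sqrt d)$ in absolute value gives
$$P_0(\mathcal E)\ge2p,\qquad p:=\frac12\Big(\frac{c-1}{5\sigma\sqrt d}\Big)^{dH}.$$

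On $\mathcal E$ the argument of $\mathsf T_h$ in (4) is at most $c\bar h$, so truncation can only increase it. Following $\pi^*$ then gives $F\ge V_1^*+\sum_h\mathbb E_{\pi^*}[\phi_h]^\top u_h$. The event $\mathcal E$ is symmetric under $u\mapsto-u$, so $P_0(F\ge V_1^*)\ge p$.

It follows that $p\,(V_1^*-\mathbb E_0F)_+\le\mathbb E_0(F-\mathbb E_0F)_+$. By Lemma A.5,
$$\mathbb E_0(V_1^*-F)_+\le(V_1^*-\mathbb E_0F)_++\mathbb E_0(\mathbb E_0F-F)_+\le\frac{4\sigma}p\,\mathbb E_0W.$$
Use this in place of (6) in the previous proof. ∎

### A.2 Useful Lemmas

**Lemma A.1.** Let $\delta=e^{-2\iota}$ and $\beta=C_0B\sqrt{Md\iota}$, for a sufficiently large universal $C_0$. For each $k$, with probability at least $1-\delta$, we have $\|\zeta_h^k\|_{\Lambda_h^k}\le\beta$ for all $h$.

*Proof.* The regression targets are bounded by $B$. Hence $\|\widehat w_h\|_{\Lambda_h}\le B\sqrt K$ and $\|R_h\widehat w_h\|_{\Lambda_h}\le B$.

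By Gaussian concentration, with probability $1-\delta/2$ all weights drawn in episode $k$ have norm at most $e^{C\iota}$. Value functions defined by $M$ such weights form a fixed class $\mathcal V$. Its covering number $\mathcal N$ in supremum norm at scale $1/K$ satisfies $\log\mathcal N\le CMd\iota$.

Let $S_h(V)=\sum_{\tau<k}\phi_h^\tau[V(x_{h+1}^\tau)-\mathbb P_hV(x_h^\tau,a_h^\tau)]$. Lemma D.4 of Jin et al. (2020) states that, with probability $1-\delta'$, every $V\in\mathcal V$ satisfies
$$\|S_h(V)\|^2_{\Lambda_h^{-1}}\le4B^2\Big[\frac d2\log(1+K)+\log\frac{\mathcal N}{\delta'}\Big]+8.$$
Take $\delta'=\delta/(2H)$. The claim follows from $\widehat w_h-\bar w_h=\Lambda_h^{-1}(S_h(V_{h+1})-\bar w_h)$ and $\|\bar w_h\|\le2B\sqrt d$. ∎

The next lemma is the composition argument for the Gaussian mechanism in differential privacy (see Dwork and Roth, 2014).

**Lemma A.2.** Suppose $\sigma\ge4\beta\sqrt{MH\iota}$. For every function $f$ of $u$ with values in $[0,f_{\max}]$,
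$$\mathbb E_Pf\le e\,\mathbb E_0f+ef_{\max}(\delta+\delta_k),\qquad \mathbb E_0f\le e\,\mathbb E_Pf+ef_{\max}(\delta+\delta_k).$$

*Proof.* Let $\widetilde P$ be the law obtained by using $\widetilde\zeta_h=\zeta_h\mathbf 1\{\|\zeta_h\|_{\Lambda_h}\le\beta\}$ in place of $\zeta_h$. Coupling through the same $\xi$ shows that $\mathrm{TV}(P,\widetilde P)\le\delta_k$. The log-likelihood ratio is
$$\ell=\log\frac{d\widetilde P}{dP_0}=\sum_{h,m}\Big(\widetilde\zeta_h^\top\Sigma_h^{-1}u_h^m-\tfrac12\|\widetilde\zeta_h\|^2_{\Sigma_h^{-1}}\Big),$$
and $\sum_{h,m}\|\widetilde\zeta_h\|^2_{\Sigma_h^{-1}}\le\nu^2:=MH\beta^2/\sigma^2\le1/(16\iota)$.

Reveal the stages from $H$ down to $1$. Under either law, $\ell$ is a martingale sum with conditionally Gaussian increments of total variance at most $\nu^2$, plus a term of size at most $\nu^2/2$. Hence $\widetilde P(\ell>1)$ and $P_0(\ell<-1)$ are at most $e^{-1/(8\nu^2)}\le\delta$. Split each expectation on the corresponding event. ∎

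**Lemma A.3.** Let $M\ge2$ and $s\ge0$, and let $\mathsf T$ be the projection onto $[0,U]$. Let $Y\in[0,U]$ be independent of $G$, and let $0\le v\le\mathbb EY$.

1. If $v\le(1-q)U$, then $\mathbb E\,\mathsf T(Y+sG)\ge v$.
2. For each $\vartheta<1-q$ there is $\varepsilon_0>0$, depending only on $M$ and $\vartheta$, such that $v\le\vartheta U$ implies $\mathbb E\,\mathsf T(Y+s(G-\varepsilon_0))\ge v$.

*Proof.* We may assume $s>0$. For $z\ge0$ and $y\in[0,U]$, we have $\mathsf T(y+z)\ge y+(1-y/U)\min\{z,U\}$. The right side is affine and nondecreasing in $y$. For $z<0$, the function $\mathsf T(y+z)=(y+z)_+$ is convex and nondecreasing in $y$. Thus, for every fixed $z$,
$$\mathbb E\,\mathsf T(Y+z)\ge v+(1-v/U)\min\{z_+,U\}-\min\{z_-,v\}.\tag{8}$$
For part 1 it therefore suffices to prove
$$q\,\mathbb E\min\{sG_+,U\}\ge\mathbb E\min\{sG_-,(1-q)U\}.\tag{9}$$

Let $\psi(t)=\Pr(|Z|>t)$ for $t\ge0$. Then $\Pr(G<-t)=q\psi(t)^M$. By concavity in $\psi$, we also have $\Pr(G>t)=1-(1-\psi(t)/2)^M\ge(1-q)\psi(t)$. So the left side of (9) is at least the first quantity below, and the right side equals the second:
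$$q(1-q)s\int_0^{U/s}\psi(t)\,dt,\qquad q(1-q)s\int_0^{U/s}\psi((1-q)t)^M\,dt.$$
Polar coordinates give $\psi(t)=\mathbb E\exp(-t^2/(2\sin^2\Theta))$ for a uniform angle $\Theta$ (Craig, 1991). Jensen's inequality then gives $\psi(t/\sqrt2)^2\le\psi(t)$. Since $M\ge2$ and $1-q\ge1/\sqrt2$, we get $\psi((1-q)t)^M\le\psi(t)$, which proves (9).

For part 2, each expectation in (9) has the form $s\int_0^Af(t)\,dt$, where $f(t)$ is $\Pr(G>t)$ or $\Pr(G<-t)$. Both functions are positive, nonincreasing, $M$-Lipschitz and at most 1. Shifting $G$ by $\varepsilon_0$ changes the integral by at most $M\varepsilon_0\min\{1,A\}$, and the integral is at least $f(1)\min\{1,A\}$. The relative change is therefore $O_M(\varepsilon_0)$, uniformly in $A$. For small $\varepsilon_0$ it is absorbed by the slack $1-v/U\ge1-\vartheta>q$ in (8). ∎

**Lemma A.4.** If $\alpha_0\ge0$, then $\mathbb E_0V_h[u](x)\ge\alpha V_h^*(x)$ for all $h$ and $x$.

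*Proof.* Both cases use backward induction, with $V_h[u](x)$ bounded below by the Q value of $\pi_h^*(x)$.

For $M\ge2$, let $Y=b\bar h+(r_h+\mathbb P_hV_{h+1}[u])(x,\pi_h^*(x))$. It lies in $[0,U]$ with $U=(b+c)\bar h$, and it is independent of $u_h$. Since $r_h\ge\alpha r_h$, the induction hypothesis gives $\mathbb E_0Y\ge v:=b\bar h+\alpha V_h^*(x)$. Also $v\le(b+\alpha_0)\bar h=(1-q)U$. Lemma A.3 with $s=\|\phi\|_{\Sigma_h}$ completes the step.

For $M=1$ we prove the stronger statement $V_h[u]+V_h[-u]\ge2\alpha V_h^*$. For all real $y,y'$,
$$\mathsf T_h(y)+\mathsf T_h(y')\ge\min\{y+y',(c-b)\bar h\}.$$
Indeed, if either argument exceeds $c\bar h$, the sum is at least $(c-b)\bar h$. Otherwise truncation decreases neither argument.

Apply this to the arguments of $\mathsf T_h$ in (4) for $u$ and $-u$. The two noise terms cancel, so $y+y'\ge2\alpha V_h^*(x)$ by induction. Also $(c-b)\bar h=2\alpha_0\bar h\ge2\alpha V_h^*(x)$. The lemma follows because $P_0$ is symmetric. ∎

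**Lemma A.5.** $\mathbb E_0(F-\mathbb E_0F)_+=\mathbb E_0(\mathbb E_0F-F)_+\le2\sigma\,\mathbb E_0W$.

*Proof.* Evaluate (4) for both $u$ and $u+v$ at the action $\pi_h[u](x)$. Since $\mathsf T_h$ is nondecreasing and 1-Lipschitz, backward induction gives
$$F(u)-F(u+v)\le\mathbb E_{\pi[u]}\sum_h\max_m|\phi_h^\top v_h^m|.$$
For $v_h^m=\Sigma_h^{1/2}g_h^m$, the right side is at most $2\sigma W(u)\|g\|$. So $F$ is Lipschitz in the whitened coordinates, and its gradient there has norm at most $2\sigma W$ almost everywhere.

For a Lipschitz function of a standard Gaussian vector, $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|$ (Pisier, 1986). Each one-sided deviation equals half of the left side. ∎

The last lemma extends the bandit bound of Agrawal and Goyal (2013) by comparing with the uniform policy, as in Kearns et al. (1999).

**Lemma A.6.** Along the trajectory of episode $k$, let $\chi=\sum_h\max_m(\phi_h^\top\xi_h^m)^2/\|\phi_h\|^2_{\Sigma_h}$. Then $\mathbb E[\chi\mid\mathcal F_k]\le4H\Gamma$.

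*Proof.* Given $\xi$, the law of the trajectory is at most $|\mathcal A|^H$ times its law under uniformly random actions. The latter law does not depend on $\xi$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$, we get $\mathbb Ee^{\chi/4}\le(\sqrt2M|\mathcal A|)^H$.

Also $\chi\le\sum_h\max_m\|\xi_h^m\|^2_{\Sigma_h^{-1}}$, which gives $\mathbb Ee^{\chi/4}\le(2^{d/2}M)^H$. Apply Jensen's inequality to the smaller bound. ∎

## B Analysis of the Lower Bounds

In each construction, every coordinate vector $\mathbf e$ is given, at each stage, a reward in $[0,1]$ and a next-state distribution. Where these are unspecified, the reward is 0 and the next state is a fixed dummy state. This defines $\theta_h$ and $\mu_h$ with the norms required by Definition 2.1.

A state *has feature* $\mathbf e$ if both of its actions do. Every initial state is of this kind, so the draw at stage 1 has no effect. We generate the transitions from each coordinate at each stage in advance, as an i.i.d. sequence.

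While only one-hot features have been played, $\Lambda_h$, $R_h$ and $\Sigma_h$ are diagonal. Suppose $\mathbf e$ has been played $n\ge1$ times at stage $h$, and its average regression target is $\bar y$. Then
$$\mathbf e^\top w_h^m=\varrho\,\bar y+sZ^m,\tag{10}$$
where
$$0\le\varrho\le1+\frac1K,\qquad|1-\varrho|\le\frac{1+\lambda}n,\qquad\frac{\sigma^2}{n+\lambda}\le s^2\le\frac{4\sigma^2}{n+\lambda}.$$
The standard normals $Z^m$ are independent across coordinates, stages, samples and episodes.

### B.1 The Basic Trap

A *fan* with reward $r$ is a coordinate $\mathbf e$ at stage $H-1$ that pays $r$ and leads to a uniformly random one of $N$ states $y_1,\dots,y_N$. These states pay 1, have their own one-hot features, and can be reached in no other way. The true value of the fan is $r+1$.

**Lemma B.1.** Suppose $\alpha<1$, and let $\varepsilon\in(0,1)$. There are $\delta_0\in(0,1)$, $a_0>0$ and $N_0$, depending only on $b,c,M,\varepsilon$, with the following property. Let $N\ge N_0$, $\delta_0\sigma^2\ge1+\lambda$ and $n_0=\lfloor\delta_0\sigma^2\rfloor N$. There is an event of probability at least $1-\varepsilon$, determined by the first $n_0$ transitions from the fan, on which
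$$\Pr\Big(\max_m\mathbf e^\top w_{H-1}^{k,m}>r+\alpha+\varepsilon\ \Big|\ \mathcal F_k\Big)\le e^{-a_0N}$$
whenever the fan has been played exactly $n_0$ times and only one-hot features have been played.

*Proof.* Put $t=\varepsilon/5$. Since $-b+(b+c)\Pr(G>0)=\alpha_0\le\alpha$, we can choose $\delta_1\in(0,1)$ with
$$-b+(b+c)\Pr\big(G>-(b+2)\sqrt{2\delta_1}\big)\le\alpha+t.$$
Set $\delta_0=\delta_1\varepsilon t/(2c)$, and note that $n_0\ge\delta_0\sigma^2N/2$.

Let $n_i$ count the visits to $y_i$ among the first $n_0$ transitions. Call $i$ *light* if $n_i\le\delta_1\sigma^2$. We have $\mathbb E\sum_in_i^2/n_0\le1+n_0/N\le2\delta_0\sigma^2$. So the fraction of visits that fall on non-light states has mean at most $2\delta_0/\delta_1$. By Markov's inequality it is at most $t/c$ with probability $1-\varepsilon$. This is the event in the statement.

Now condition on $\mathcal F_k$. The values $V_H(y_i)$ are independent and lie in $[-b,c]$. For a visited light state, (10) has mean at most 2 and $s^2\ge1/(2\delta_1)$. By the choice of $\delta_1$, it follows that $\mathbb EV_H(y_i)\le\alpha+t$.

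Moreover, $\sum_{i\text{ light}}(n_i/n_0)^2\le\delta_1\sigma^2/n_0\le2\delta_1/(\delta_0N)$. Hoeffding's inequality shows that, except with probability $e^{-\Omega(N)}$,
$$\bar y=r+\sum_i\frac{n_i}{n_0}V_H(y_i)\le r+\alpha+3t.$$

Finally, apply (10) to the fan. Since $K\ge n_0\ge N$, we have $\varrho\bar y\le r+\alpha+4t$ for large $N$. The noise variance is at most $8/(\delta_0N)$, so all $M$ noise terms are at most $t$ except with probability $e^{-\Omega(N)}$. ∎

### B.2 Proof of Theorem 4.3

Let $N=d-2$ and $t=\min\{\varepsilon/14,(1-\alpha)/3\}$. Take $\delta_0$ and $n_0$ from Lemma B.1 with accuracy $t$. Implied constants depend only on $b,c,M,\varepsilon$. In both cases below, $o$ is a state at stage $H$ with reward 0 and its own feature.

**Case 1: $\delta_0\sigma^2\ge1+\lambda$.** Stages $1,\dots,H-2$ have one state and no reward. The state at stage $H-1$ is $z$ with probability $1-t$ and $z'$ otherwise. An *exit* coordinate pays $\alpha+3t$ and leads to $o$. The state $z'$ has the exit feature. At $z$ the agent chooses between the exit and a fan with reward 0. Thus $V_1^*\ge1-t$.

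Except with probability $e^{-\Omega(N)}$, the first $n_0$ episodes visit $z'$ at least $tn_0/2$ times. From then on, the exit and $o$ have $|1-\varrho|=O(1/N)$ and $s^2=O(1/N)$ in (10). In each later episode the exit therefore has Q value at least $\alpha+2t$, except with probability $e^{-\Omega(N)}$.

Once the fan has been played $n_0$ times, Lemma B.1 bounds its Q value by $\alpha+t$. By a union bound, the probability that it is ever played again is at most $t+(K+1)e^{-\Omega(N)}$. This is at most $2t$ when $a$ is small and $C$ is large.

For large $C$ we also have $n_0\le tK$. The expected total return is then at most $(\alpha+3t)K+tK+2tK$, which is at most $(\alpha+\varepsilon)(1-t)K$.

**Case 2: $\delta_0\sigma^2<1+\lambda$.** Choose $p$ so that $1/p$ is an integer larger than $12c/t$. There are $N+2$ initial states. They lead deterministically, through one-hot features and with no reward, to the states $z_1,\dots,z_N,z',z$ at stage $H-1$.

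- The state $z_i$ has feature $\mathbf e_i$ and reward 0. It leads to a state with reward 1 with probability $p$, and to $o$ otherwise.
- The state $z'$ has an exit feature, which pays $tp$ and leads to $o$.
- At $z$ the agent chooses between the exit and an action with feature $\frac1N\sum_i\mathbf e_i$. The true value of this action is $p$.

The adversary first selects $z'$ for $\lceil1+\lambda\rceil N$ episodes. It then selects each $z_i$ once, and $1/p-1$ more times if that first episode earned reward 1. After that it always selects $z$. For large $C$ the preparation takes at most $tpK$ episodes.

The empirical success rates $\widehat p_i$ are independent, and each has mean at most $2p^2$. So their average is at most $3p^2$, except with probability $e^{-\Omega(N)}$.

Until the averaged action is played, (10) applies. Each $\mathbf e_i$ has noise variance at most $4/\delta_0$. The averaged action, the exit and $o$ therefore all have noise variance $O(1/N)$. The exit also has $|1-\varrho|\le1/N$. Hence, in each episode and except with probability $e^{-\Omega(N)}$, we have $|V_H(o)|\le p^2$ and
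$$Q(z,\text{average})\le2(3cp^2+p^2)+p^2\le9cp^2<tp-3p^2\le Q(z,\text{exit}).$$

For small $a$ and large $C$, the averaged action is never played, with probability at least $1-tp$. The expected return is then at most $3tpK$, while $\sum_kV_1^*(x_1^k)\ge pK/2$. The ratio is at most $6t\le\varepsilon$. ∎

### B.3 Proof of Theorem 4.7

Take $\delta_0,a_0,n_0$ from Lemma B.1 with $\alpha=1/2$ and $\varepsilon=1/10$. Let $a=a_0/200$, and take $C\ge\max\{2,1/\delta_0\}$. All estimates below are for sufficiently large $H$. Set
$$L=H-2,\qquad N=L^2,\qquad\Delta_1=\tfrac14,\qquad\Delta_2=\lceil e^{a_0N/50}\rceil^{-1},$$
$$\Delta_{j+1}=\Delta_j^4\quad(j\ge2),\qquad K=\lceil\Delta_L^{-N/6}\rceil.$$
Then $\log K=\Theta(L^44^L)$, which lies between $3^H$ and $5^H$.

**The MDP.** *Level* $j$ is stage $H-j$, where values are truncated to $[0,j+1]$. A sink state has its own feature, pays 1 at every stage and leads to itself. Each level $j\in\{1,\dots,L\}$ has an exit coordinate, which pays $1-\Delta_j$ and leads to the sink. At a *decision state* the agent chooses between that level's exit and an action called *go*.

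Level 1 has one decision state, where *go* is a fan with reward 1.

Each level $j\ge2$ has coordinates $\mathbf f_j,\mathbf f_j'$ and $\mathbf e_{j,i},\mathbf e'_{j,i}$ for $i\le N$. All of them pay 1 and lead to a uniformly random decision state of level $j-1$. The level has $2N$ decision states $x_{j,i,\pm}$, where *go* has the unit-norm feature
$$\tfrac12(\mathbf f_j+\mathbf f_j')\pm\tfrac12(\mathbf e_{j,i}-\mathbf e'_{j,i}).$$
At every stage this feature has the same reward and transition as $\mathbf f_j$, so the MDP is linear. Always choosing *go* earns $j+1$ from level $j$, and exiting loses $\Delta_j$.

We let the adversary *force* any exit, the fan, or any of the coordinates $\mathbf f_j,\mathbf f'_j,\mathbf e_{j,i},\mathbf e'_{j,i}$. For each of these we add an initial state with its own coordinate. It pays nothing, stays in place until the appropriate stage, and then leads to a state that has the forced feature. One more initial state leads to $x_{L,1,+}$. The total dimension is at most $5H^3$.

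**The initial states.** The schedule has four parts.

1. Force each exit $\Delta_L^{-4}$ times.
2. Force the fan $n_0$ times.
3. For $j=2,\dots,L$ in order, force each $\mathbf e_{j,i}$ and $\mathbf e'_{j,i}$ exactly $\Delta_j^{-4}$ times, and each of $\mathbf f_j,\mathbf f_j'$ exactly $\Delta_j^{-10}$ times.
4. Send all remaining episodes to $x_{L,1,+}$.

The first three parts take at most $K/2$ episodes. We show that, with probability at least $1/2$, the agent never chooses *go*. It then loses $\Delta_L\ge K^{-6/N}\ge K^{-7/H^2}$ in every episode of part 4, which proves the theorem.

It suffices to consider the episodes up to and including the first choice of *go*. In these episodes (10) applies. Whenever a decision state of level $j$ is reached, the schedule for levels at most $j$ is complete. The forced coordinates of those levels, other than the exits, have exactly their scheduled counts.

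**Accuracy.** With probability $1-o(1)$, both of the following hold.

- Every normal in (10), in every episode, has absolute value at most $2\sqrt{\log K}$.
- For each coordinate in part 3, with scheduled count $n$, all empirical transition probabilities are within $\sqrt{\log K/n}$ of the true ones.

Call this event $\mathcal G$. Consider an exit, the sink, or a coordinate whose part 3 schedule is complete, and let $n$ be its count. On $\mathcal G$, its weight differs from $r_h+\mathbb P_hV_{h+1}$ by at most $\gamma/\sqrt n$, where
$$\gamma=H(1+\lambda)+(2HN+4\sigma)\sqrt{\log K}\le e^{2aH^2}\le\frac1{100H\Delta_2}.$$
The exits and the sink have counts at least $\Delta_L^{-4}$. Summing their errors over the stages gives
$$|Q(\text{exit at level }j)-(j+1-\Delta_j)|\le\Delta_L/100.\tag{11}$$

For a decision state $x$ of level $j$, define its *deficit* as $j+1-V(x)$. Let $D_j$ be the average deficit at level $j$. Because $c=1$, every deficit is nonnegative. For $j\ge2$, the value of *go* at $x_{j,i,\pm}$ before truncation is
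$$j+1-D_{j-1}+\eta_j\pm X_{j,i},\qquad X_{j,i}=\tfrac12(\mathbf e_{j,i}-\mathbf e'_{j,i})^\top w,\tag{12}$$
where $\eta_j$ is the average error of $\mathbf f_j$ and $\mathbf f_j'$. On $\mathcal G$ we have $|\eta_j|\le\Delta_j^4/100$ and $|X_{j,i}|\le\Delta_j/100$. Comparing (11) with (12), choosing *go* at a level $j\ge2$ requires
$$D_{j-1}\le2\Delta_j.\tag{13}$$

**Levels 1 and 2.** Suppose the fan's weight is at most $1.6$. By (11), the exit at level 1 has Q value in $[1.74,1.76]$. So *go* is not chosen at level 1, and $D_1\ge0.24$ rules out (13) at level 2. On the event of Lemma B.1, the fan's weight exceeds $1.6$ with probability at most $e^{-a_0N}$ in each episode.

**Levels $j\ge3$.** Suppose $\mathcal G$ and (13) hold. Deficits are nonnegative, so Markov's inequality gives at least $N/2$ indices $i$ for which both $x_{j-1,i,+}$ and $x_{j-1,i,-}$ have deficit at most $8\Delta_j$.

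By (11), the exit at level $j-1$ falls short of the upper end by at least $0.99\Delta_{j-1}>8\Delta_j$. At these states the value is therefore attained by *go*. Using (12) at level $j-1$ with both signs, together with $D_{j-2}\ge0$, we get
$$|X_{j-1,i}|\le8\Delta_j+\eta_{j-1}-D_{j-2}\le9\Delta_j\quad\text{for at least }N/2\text{ indices }i.\tag{14}$$

We bound the probability that at least $N/2$ indices satisfy $|X_{j-1,i}|\le9\Delta_j$, without conditioning on $\mathcal G$. Given $\mathcal F_k$ and the draws at later stages, the variables $X_{j-1,i}$ are independent Gaussians. Their coordinates have count $\Delta_{j-1}^{-4}=1/\Delta_j$, and $\sigma^2\ge2(1+\lambda)$. So each has variance at least $\Delta_j$, and lies in $[-9\Delta_j,9\Delta_j]$ with probability at most $8\sqrt{\Delta_j}$, whatever its mean. Thus (14) has probability at most
$$2^N(8\sqrt{\Delta_j})^{N/2}\le\Delta_j^{N/5}.$$

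**Union bound.** Level 1 is reached in at most $3\Delta_2^{-10}$ episodes. A level $j$ with $2\le j<L$ is reached in at most $3\Delta_{j+1}^{-10}=3\Delta_j^{-40}$ episodes, and level $L$ in at most $K$. The probability that *go* is ever chosen is therefore at most
$$\frac1{10}+\Pr(\mathcal G^c)+6\Delta_2^{-40}e^{-a_0N}+\sum_{j=3}^{L-1}3\Delta_j^{N/5-40}+K\Delta_L^{N/5}=\frac1{10}+o(1).$$
This is below $1/2$ for large $H$. ∎

## C More Details on Approximate Samplers

**Proof of Proposition 3.2.** The computation follows Xu et al. (2022) for LMC and uses the heavy-ball rate of Polyak (1964) for ULMC.

In an eigenbasis of $\Lambda$, the coordinates of (2) evolve independently. Fix an eigenvalue $\omega$, so that $s\omega\in[1/\kappa,1]$. Let $x_j$ be the corresponding coordinate of $w_j-\widehat w$. Let $z_1,z_2$ be the roots of
$$z^2-(2-\rho-s\omega)z+(1-\rho),$$
and put $g_j=\sum_{i=0}^jz_1^iz_2^{j-i}$. Solving the recursion gives
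$$x_J=\big(g_J-(1-\rho)g_{J-1}\big)x_0+2\sigma\sqrt{\rho s}\sum_{j<J}g_jZ_{J-1-j}.$$

If $\rho=1$, then $g_j=(1-s\omega)^j\le e^{-j/\kappa}$. If $\rho=\kappa^{-1/2}$, then $s\omega\ge\rho^2\ge(1-\sqrt{1-\rho})^2$, so $0\le2-\rho-s\omega\le2\sqrt{1-\rho}$. Both roots then have modulus $\sqrt{1-\rho}$, and $|g_j|\le(j+1)e^{-\rho j/2}$.

In both cases, the stated $J$ makes the coefficient of $x_0$ at most $1/K$ in absolute value. This gives $\|R\|\le1/K$. It also makes $\sum_{j\ge J}g_j^2\le1=g_0^2$, so the variance of $x_J$ lies between one half of its stationary value and that value.

The variance formula for a second-order autoregression gives the stationary value
$$\frac{2\sigma^2}\omega\cdot\frac{4-2\rho}{4-2\rho-s\omega}\in\Big[\frac{2\sigma^2}\omega,\frac{4\sigma^2}\omega\Big].$$
Hence $\sigma^2\Lambda^{-1}\preceq\Sigma\preceq4\sigma^2\Lambda^{-1}$. ∎
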